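# Exact Linear Rate of Vaidya's Method and the Price of Keeping All Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaidya's cutting-plane method, the dual optimizer in a linearly convergent algorithm for constrained Markov decision processes, is studied as a function of its two parameters: the cut depth $\theta$ and the deletion threshold $\zeta$. In large dimension $m$, its worst-case complexity for finding a set of inradius $r$ is shown to be $\Theta\big(m\log(1/r)/\min\{\theta,\sqrt\zeta\}\big)$. The upper bound holds up to $\zeta=1/10$ and covers parameters that have been used without a guarantee. The lower bound shows that keeping more valid cuts can slow the method down. With no deletion the method remains polynomial, but it needs $\Omega(m^2\log(1/r))$ iterations at high accuracy, so it is no better than the ellipsoid method. With central cuts and no deletion it does not converge linearly even in the plane.

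## 1 Introduction

This paper concerns the dual optimizer of Gladin et al. (2022), who solve a constrained Markov decision process (CMDP) with $m$ constraints by applying Vaidya's method to the dual function. Their bound on the number of outer iterations is $\tilde{\mathcal O}(m/\zeta)$, where $\zeta$ is the leverage score below which a cut is deleted. A second parameter $\eta$ sets the depth $\theta=\frac12\sqrt{\eta\zeta}$ of new cuts.

Their guarantee requires $\eta\le10^{-4}$ and $\zeta\le10^{-7}$, while their experiments use $\eta=1000$ and $\zeta=0.1$. The factor $1/\zeta$ also decides the accuracy at which their bound beats competing ones. We therefore ask what the parameters really cost.

There is a reason to suspect that $\zeta$ costs nothing. At a fixed depth, lowering $\zeta$ only makes the method retain more valid inequalities, which should affect memory and not the number of oracle calls. We show that this is false, and we determine the true dependence.

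### 1.1 Related work

Vaidya (1996) introduced the method and analyzed it for very shallow cuts. There, an added cut raises his potential by order $\sqrt{\eta\zeta}$ and a deletion lowers it by order $\zeta$. Anstreicher (1997, 1998) improved the constants and justified central cuts with $\zeta=0.04$. Both authors allow approximate centers, whereas we use exact centers, as Gladin et al. (2022) do. Mitchell (2003) surveys this line of work.

Lee et al. (2015), Jiang et al. (2020) and Obozov and Gasnikov (2026) reduce the work per iteration of volumetric methods. They all delete cuts of small score. Fomin and Gasnikov (2026) reduce the inner work of nested schemes, which is a separate issue.

The general lower bound is $\Omega(m\log(1/r))$ (Nemirovsky and Yudin, 1983). We know of no earlier lower bound that depends on the deletion threshold, and of no polynomial bound for the method without deletion.

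| Source | Parameters | Iterations |
|---|---|---|
| Gladin et al. (2022) | $\eta\le10^{-4}$, $\zeta\le10^{-3}\eta$ | $\mathcal O(m\ell/\zeta)$ |
| Anstreicher (1998) | $\theta=\infty$, $\zeta=0.04$ | $\mathcal O(m\ell)$ |
| **This work** | $m^{-2/3}\le\zeta\le0.1$, $\theta\ge13\zeta$ | $\Theta(m\ell/\min\{\theta,\sqrt\zeta\})$ |
| **This work** | $\zeta=0$, $\theta\ge1$ | $\mathcal O(m^2\ell^2)$ and $\Omega(m^{4/3}\ell)$; $\Omega(m^2\ell)$ as $r\to0$ |
| **This work** | $\zeta=0$, $\theta=\infty$, $m=2$ | $\Omega(\ell^{4/3})$ |

*Table 1: Iterations needed to find a subset of the unit cube with inradius $r\le(2m)^{-10}$. Here $\ell=\log(1/r)$, and $\log(1/\zeta)$ is omitted in the first row.*

### 1.2 Main contributions

The main contribution is the lower bound. Vaidya's center depends on the list of inequalities and not only on the polytope. We make the method store about $1/\zeta$ redundant inequalities for each of about $\zeta^{-1/2}$ coordinates, each with a score large enough to escape deletion. Later cuts in these coordinates then make little progress, and this can be sustained forever.

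The upper bound follows Vaidya's potential argument. A single duality inequality bounds the effect of both additions and deletions. It covers all depths, thresholds up to $1/10$, and the case $\zeta=0$.

## 2 Preliminaries

### 2.1 Dual problem of a CMDP

Let $V_0^\pi(\rho)$ be the value of a policy $\pi$, let $V^\pi(\rho)\ge c$ be the $m$ constraints, and let $\mathcal H(\pi)$ be the discounted entropy. The regularized dual function on $\mathbb R^m_+$ is
$$d_\tau(\lambda)=\max_\pi\{V_0^\pi(\rho)+\langle\lambda,V^\pi(\rho)-c\rangle+\tau\mathcal H(\pi)\}.$$
A policy within $\delta$ of the maximum gives a $\delta$-subgradient $g=V^\pi(\rho)-c$. This means that $d_\tau(\lambda')\ge d_\tau(\lambda)+g^\top(\lambda'-\lambda)-\delta$ for all $\lambda'\ge0$.

### 2.2 Volumetric center

A *row* is a nonconstant affine function $s_i(\lambda)=a_i^\top\lambda-b_i$, and its value is its *slack*. For a list of rows defining a bounded full-dimensional polytope $\{s_i\ge0\}$, put
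$$H=\sum_i\frac{a_ia_i^\top}{s_i^2},\qquad \mathcal V=\tfrac12\log\det H,\qquad \sigma_i=\frac{a_i^\top H^{-1}a_i}{s_i^2}.$$
The function $\mathcal V$ has a unique minimizer in the interior, called the *center* (Vaidya, 1996). Its minimum is denoted by $\mathcal V^*$.

The *scores* $\sigma_i$ sum to $m$. The total score of a set of rows is at most the dimension of the span of their normals. By the Cauchy–Schwarz inequality,
$$\sigma_i=\max_{h\ne0}\frac{(a_i^\top h/s_i)^2}{h^\top Hh}.\tag{1}$$
At the center, $\nabla\mathcal V=0$ is the *balance equation*
$$\sum_i\sigma_i\,a_i/s_i=0.\tag{2}$$

### 2.3 Notation

From now on, $c$ and $C$ denote positive absolute constants that may change from line to line. We write $\|a\|_{H^{-1}}=(a^\top H^{-1}a)^{1/2}$ and use $1/0=\infty$, $1/\infty=0$. Logarithms are natural.

## 3 Vaidya's method with free parameters

The goal is to find a point of a convex set $K$. At a point $\lambda_t\notin K$, the oracle returns some $a\ne0$ with $a^\top(\lambda-\lambda_t)\ge0$ on $K$.

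> **Algorithm 1.** Input: an initial list of rows, $\theta\in(0,\infty]$ and $\zeta\ge0$. For $t=0,1,\dots$:
>
> 1. Compute the center $\lambda_t$ and the scores at $\lambda_t$.
> 2. If the smallest score is below $\zeta$, delete a row with that score (the oldest in a tie).
> 3. Otherwise call the oracle. Stop if $\lambda_t\in K$. If not, add the row $a^\top(\lambda-\lambda_t)+\|a\|_{H^{-1}}/\sqrt\theta$.

With $\theta=\frac12\sqrt{\eta\zeta}$, these are the updates of Gladin et al. (2022). The value $\theta=\infty$ gives central cuts, and $\zeta=0$ turns deletion off.

Let $T(r)$ be the largest number of iterations completed when the method starts from the $2m$ rows of $[0,1]^m$. The maximum is over convex sets $K\subseteq[0,1]^m$ containing a ball of radius $r$, and over all valid answers.

## 4 Convergence results

**Assumption 4.1.** $0\le\zeta\le1/10$, $\theta>0$ and $\theta\ge13\zeta$.

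This includes every pair admitted by Gladin et al. (2022). It also includes their experimental pair, for which $\theta=5$. All proofs are in the supplementary materials.

**Theorem 4.2.** *Suppose Assumption 4.1 holds, and the initial polytope has at most $2m$ rows and lies in a ball of radius $\mathcal R$. Then the polytope stays bounded. If it contains a ball of radius $r$ after $T$ iterations, then*
$$T=\mathcal O\Big(\frac{mL}{\theta}+m^2L^2\Big),\qquad L=\log\frac{2m\mathcal R}{r\min\{\theta,1\}}.\tag{3}$$
*If also $\zeta>0$, the list never exceeds $m/\zeta+1$ rows, and*
$$T\le11m+\frac{40m}{\omega}\log\Big(\frac{\mathcal R}{r}\sqrt{2/\zeta}\Big),\qquad\omega=\min\{\theta/4,\sqrt\zeta\}.\tag{4}$$

For a CMDP, the oracle returns minus a $\delta$-subgradient when $\lambda_t\ge0$, and separates $\lambda_t$ from $\mathbb R^m_+$ otherwise.

**Corollary 4.3.** *In the setting of Theorem 4.2, let $\zeta>0$. Let $\Lambda\subseteq\mathbb R^m_+$ be a convex subset of the initial polytope that contains a minimizer of $d_\tau$ and a ball of radius $\mathcal R_{in}$. Suppose $d_\tau-d_\tau^*\le B$ on $\Lambda$. If*
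$$\epsilon:=\frac{2\mathcal R}{\mathcal R_{in}\sqrt\zeta}\exp\Big(-\frac{\omega T}{40m}\Big)\le1,$$
*then some query $\lambda_t\ge0$ with $t<T$ satisfies $d_\tau(\lambda_t)-d_\tau^*\le\epsilon B+\delta$.*

For $\eta=1000$ and $\zeta=0.1$, the error thus decays at least as fast as $\exp(-0.0079\,T/m)$. The best decay allowed by the parameter conditions of Gladin et al. (2022) is $\exp(-5\cdot10^{-8}\,T/m)$.

**Theorem 4.4.** *Suppose Assumption 4.1 holds. For all $m$ and all $r\le(2m)^{-10}$,*
$$T(r)\ge c\,m\,\max\Big\{\frac1\theta,\ \min\{\zeta^{-1/2},m^{1/3}\}\Big\}\log\frac1r.\tag{5}$$
*For $r$ below a positive threshold depending on $m,\theta,\zeta$, the same bound holds with $m$ in place of $m^{1/3}$.*

Combining (4) and (5) answers the question.

**Corollary 4.5.** *Under Assumption 4.1, if $m\ge\zeta^{-3/2}$ and $r\le(2m)^{-10}$, then*
$$T(r)=\Theta\Big(\frac{m\log(1/r)}{\min\{\theta,\sqrt\zeta\}}\Big)=\Theta\Big(\frac{m\log(1/r)}{\sqrt{\zeta\min\{\eta,1\}}}\Big),$$
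*with absolute constants. For sufficiently small $r$, the condition $m\ge\zeta^{-1/2}$ suffices.*

*Remark 1.* The term $1/\theta$ is attained on an actual CMDP, in terms of the dual gap, when the method starts from a cube (Lemma A.5). So the exponent in Corollary 4.3 has the right order for CMDPs whenever $\eta\le1$, in every dimension. The other term in (5), and Theorem 4.6 below, are proved for separation oracles. We do not prove them for exact gradients of a fixed dual function.

### 4.1 Keeping all cuts

Let $\zeta=0$ and fix $\theta$. By (3), the method is polynomial. By Theorem 4.4, it needs $\Omega(m^{4/3}\log(1/r))$ iterations already at inverse polynomial accuracy, and $\Omega(m^2\log(1/r))$ as $r\to0$. Deletion is therefore necessary for the method's optimal oracle complexity. With central cuts, it is necessary for any linear rate.

**Theorem 4.6.** *For $m=2$, $\theta=\infty$ and $\zeta=0$, we have $T(r)\ge c\log^{4/3}(1/r)$ for all sufficiently small $r$.*

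## 5 Conclusion

In large dimension, the worst-case linear rate of Vaidya's method is of order $\min\{\theta,\sqrt\zeta\}/m$. Deepening cuts beyond $\sqrt\zeta$ gains at most a constant factor, and a small deletion threshold has a real cost in oracle calls. The exact complexity without deletion remains open, as does a lower bound for deep cuts in terms of function values.

# Supplementary Materials

## A Supporting lemmas

The first lemma rests on the classical convexity of a log-determinant in logarithmic weights, which Obozov and Gasnikov (2026) also use.

**Lemma A.1.** *Consider rows $\beta_i+v_i^\top x$ with $G=\sum v_iv_i^\top\succ0$, and put $\hat\sigma_i=v_i^\top G^{-1}v_i$. If $\mu_i>0$ and $\sum\mu_iv_i=0$, then the polytope is bounded, and on its interior*
$$\mathcal V\ge\tfrac12\log\det G+\sum_i\mu_i(1-\beta_i)-\sum_i\frac{(\hat\sigma_i-\mu_i)^2}{2\min\{\hat\sigma_i,\mu_i\}}.$$

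*Proof.* If $v_i^\top h\ge0$ for all $i$, then $\sum\mu_iv_i^\top h=0$ forces $h=0$. This gives boundedness.

By the Cauchy–Binet formula, $\xi\mapsto\frac12\log\det\sum e^{2\xi_i}v_iv_i^\top$ is a positive multiple of a log-sum-exp function, hence convex. Its gradient at zero is $\hat\sigma$. Therefore $\mathcal V\ge\frac12\log\det G-\sum\hat\sigma_i\log s_i$.

The inequality $\log q\le q-1$ with $q=\mu_is_i/\hat\sigma_i$ gives
$$-\hat\sigma_i\log s_i\ge\mu_i(1-s_i)-\big[\hat\sigma_i\log(\hat\sigma_i/\mu_i)-\hat\sigma_i+\mu_i\big].$$
Taylor's theorem bounds the bracket by the fraction in the statement. Finally, $\sum\mu_is_i=\sum\mu_i\beta_i$. ∎

The method and the increments of $\mathcal V^*$ are invariant under affine changes of coordinates and positive rescaling of rows. In the next three lemmas we therefore assume that the center is $0$, the rows are $1+v_i^\top x$, and $\sum v_iv_i^\top=I$. Then
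$$\mathcal V^*=0,\qquad\sigma_i=\|v_i\|^2,\qquad\sum\sigma_iv_i=0.$$
For a unit vector $a$, write $\alpha_i=v_i^\top a$, so that $\sum\alpha_i^2=1$ and $\alpha_i^2\le\sigma_i$.

**Lemma A.2.** *Let the list have $k$ rows, and let $\omega>0$ satisfy $\omega\le\theta/4$, $\omega^2\le1/10$ and $\omega^2\le\max\{\min_i\sigma_i,1/k\}$. Then an addition raises $\mathcal V^*$ by at least $0.3\,\omega$.*

*Proof.* Put $Q=\sum\sigma_iv_iv_i^\top$. For every unit $a$ we have $a^\top Qa\ge\sum\alpha_i^4\ge1/k$, an estimate going back to Vaidya and Anstreicher. Also $Q\succeq(\min_i\sigma_i)I$. Hence $Q\succeq\omega^2I$.

Let $p=\omega/3$ and $t=\sqrt{p/(1-p)}\le1.06\sqrt p$. Write the new row, with index $0$, as $t(a^\top x+\theta^{-1/2})$ with $\|a\|=1$. Then $G=I+t^2aa^\top$, $\hat\sigma_0=p$ and $\hat\sigma_i=\sigma_i-p\alpha_i^2$. Take
$$\mu_0=p,\qquad\mu_i=\sigma_i(1-ptg_i),\qquad g_i=v_i^\top Q^{-1}a.$$
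These multipliers satisfy the linear condition of Lemma A.1.

We have $\sum\sigma_ig_i^2=a^\top Q^{-1}a\le\omega^{-2}$ and $g_i^2\le\sigma_i\omega^{-4}$, so $g_i^4\le\omega^{-6}$. Thus $pt|g_i|\le0.21$ and $\min\{\hat\sigma_i,\mu_i\}\ge0.79\sigma_i$. By the triangle inequality,
$$\Big(\sum_{i\ge1}\frac{(\hat\sigma_i-\mu_i)^2}{\sigma_i}\Big)^{1/2}\le\frac{pt}{\omega}+p\le0.68\sqrt p.$$
Also $t/\sqrt\theta\le1.06/\sqrt{12}\le0.306$. Lemma A.1 gives a gain of at least
$$-\tfrac12\log(1-p)+0.694\,p-\frac{0.68^2}{1.58}\,p\ge0.9\,p.\qquad∎$$

**Lemma A.3.** *Deleting a row of smallest score $\sigma\le1/10$ keeps the polytope bounded and lowers $\mathcal V^*$ by at most $0.78\,\sigma$.*

*Proof.* Let the deleted normal be $\sqrt\sigma\,a$, and put $q=\sigma/(1-\sigma)$. For the remaining rows, $G=I-\sigma aa^\top$, $\hat\sigma_i=\sigma_i+q\alpha_i^2$ and $\sum\alpha_i^2=1-\sigma$.

Take $\mu_i=\sigma_i+q\sqrt\sigma\,\alpha_i$. Then $\sum\mu_iv_i=-\sigma^{3/2}a+q\sqrt\sigma(1-\sigma)a=0$. Since $\sigma\le\sigma_i$, we have $\mu_i\ge(1-q)\sigma_i$ and $(\hat\sigma_i-\mu_i)^2\le4q^2\alpha_i^2\sigma_i$. By Lemma A.1, the loss is at most
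$$-\tfrac12\log(1-\sigma)+\frac{2\sigma^2}{1-2\sigma}\le0.78\,\sigma.\qquad∎$$

**Lemma A.4.** *One iteration raises $\mathcal V^*$ by at most $\min\{\theta/2,3\}$.*

*Proof.* A deletion cannot raise it. After an addition, $\mathcal V(0)=\frac12\log(1+\theta)\le\theta/2$.

For the other bound, evaluate at $x=a/2$, where $a$ is the new unit normal. Using $(1+w)^{-2}\le1-2w+8w^2$ for $|w|\le1/2$, the old rows contribute at most $m+2$ to $\operatorname{tr}H$. The new row contributes at most $4$. Now apply $\log\det H\le\operatorname{tr}H-m$. ∎

Below, *answering with a linear form $g$* means returning $a=-\nabla g$. The new row is $\beta-g$, with *level*
$$\beta=g(\lambda_t)+\|\nabla g\|_{H^{-1}}/\sqrt\theta\ \ge\ g(\lambda_t).$$
The answer is valid for $K$ if $\max_Kg<g(\lambda_t)$.

**Lemma A.5.** *Suppose Assumption 4.1 holds, the method starts from $[0,1]^m$, and every answer is $z=\sum_i\lambda_i$. Then*
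$$z(\lambda_t)\ge\tfrac m3\exp(-\min\{\theta/2,3\}\,t/m).$$
*Consequently, $T(r)\ge cm(1+1/\theta)\log(1/r)$ for $r\le2^{-10}$.*

*Proof.* The rows $\lambda_i$ are never deleted, because the polytope stays bounded. So at the center $\mathcal V^*\ge-\sum\log\lambda_i\ge m\log(m/z)$. Initially $\mathcal V^*=\frac m2\log8$, and Lemma A.4 gives the first claim. For the second, take $K=[0,2r]^m$. ∎

These answers arise for a CMDP with constant constraint rewards and $V_i^\pi(\rho)-c_i=1$. For this CMDP, $d_\tau-d_\tau^*=z$.

## B Proof of Theorem 4.2

Boundedness follows from Lemma A.3. Put
$$\omega_T=\min\big\{\theta/4,\ \max\{\sqrt\zeta,(T+12m)^{-1/2}\}\big\}.$$
By Lemma A.2, each addition among the first $T$ iterations gains at least $0.3\,\omega_T$. Assumption 4.1 gives $\omega_T\ge3.16\,\zeta$, so each deletion loses at most $0.25\,\omega_T$. The list always has more than $m$ rows, so deletions outnumber additions by at most $m$. The total gain is therefore at least $\omega_T(T-11m)/40$.

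Initially $\mathcal V^*\ge-m\log\mathcal R$, since the ellipsoid $\{h^\top Hh\le1\}$ around the center lies in the polytope. Suppose the final list has $k$ rows. At the center of the inscribed ball, $\operatorname{tr}H\le k/r^2$, so $\mathcal V^*\le\frac m2\log\frac{k}{mr^2}$. Hence
$$\omega_T(T-11m)\le40m\log\Big(\frac{\mathcal R}{r}\sqrt{k/m}\Big).$$
Substituting $k\le T+2m$ gives (3). If $\zeta>0$, rows are added only to lists with at most $m/\zeta$ rows. Then $k\le m/\zeta+1\le2m/\zeta$, and $\omega_T\ge\omega$ gives (4). ∎

### B.1 Proof of Corollary 4.3

Let $\lambda^*\in\Lambda$ be a minimizer, and put $K=(1-\epsilon)\lambda^*+\epsilon\Lambda$. On $K$ we have $d_\tau\le d_\tau^*+\epsilon B$. If the conclusion fails, the $\delta$-subgradient inequality shows that every row is nonnegative on $K$. Then (4) with $r=\epsilon\mathcal R_{in}$ gives $T\le T+11m-(20m/\omega)\log2<T$, a contradiction. ∎

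## C Proof of Theorem 4.4

The proof has three parts.

1. We describe the oracle. It first creates many redundant rows, and then works in epochs.
2. We show that these rows are never deleted and that each epoch makes little progress.
3. We check that the answers are valid for a box of inradius $r$.

### C.1 The oracle

Let $R$ be an integer, and put
$$n=R^2,\quad N=R^4,\quad\nu=\frac1{2nN},\quad p\in\{1,2nN\},\quad D=m-n-p,\quad M=\kappa D.$$
Assume that
$$R\ge\max\{R_0,\,4+4/\sqrt\theta\},\qquad R^4\zeta\le c_0,\qquad D\ge m/2,\qquad n\le M.\tag{6}$$
Here $\kappa\le1/8$ and $c_0$ are small absolute constants, and $R_0$ is a large one.

After rescaling $n$ coordinates, the cube consists of the points $(y,u,x)\in[-1,1]^n\times[0,1]^p\times[0,1]^D$. Put $z=\sum_ix_i$. The following rows will occur.

| Name | Row |
|---|---|
| side | $1\pm y_j$ |
| floor | $u_l$ or $x_i$ |
| ceiling | $1-x_i$ |
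| cap | $\beta-u_l$, including $1-u_l$ |
| wall | $\beta-z$ |
| ballast | $R\mp y_j-\alpha u_l$, with $\alpha>0$ |
| probe | $\beta\mp y_j-Mz/b_e$ |

*Block $j$* consists of the rows involving $y_j$. Floors are never deleted, since the polytope would become unbounded.

**Phase 1.** For each $j\le n$ and each sign, repeat the following $N$ times. Pick a coordinate $u_l$: always the same one if $p=1$, and an unused one if $p=2nN$.

- (i) Answer $\pm y_j+\alpha u_l$, choosing $\alpha\ge3/u_l(\lambda_t)$ so that the level is $R$.
- (ii) Answer $u_l$ until some cap of $u_l$ has a level $\beta$ with $\alpha'\beta\le\nu$ for all ballast coefficients $\alpha'$ on $u_l$.

During these two steps, $u_l$ is called *busy*.

The choice in (i) is possible as long as the sides are present. Indeed, $\|\nabla y_j\|_{H^{-1}}\le1$ and $\|\nabla u_l\|_{H^{-1}}\le u_l$. So at $\alpha=3/u_l$ the level is at most $4+4/\sqrt\theta\le R$. The level is continuous in $\alpha$ and tends to infinity.

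**Phase 2.** Let $b$ denote the lowest level of a wall in the list. Answer $z$ until $b\le1/2$. Then run epochs $e=0,1,\dots$, where $b_e$ is the value of $b$ at the start of epoch $e$.

- For $j=1,\dots,n$, answer $\varsigma y_j+Mz/b_e$, choosing $\varsigma=\pm1$ so that $\varsigma y_j(\lambda_t)\ge0$.
- Then answer $z$ until $b\le(1-5/M)b_e$.

### C.2 The invariant

**Lemma C.1.** *At every iteration the following statements hold.*

- *(a) No side or ballast row has been deleted.*
- *(b) Each $u_l$ that is not busy has a cap whose level $\beta$ satisfies $\alpha\beta\le\nu$ for all its ballast coefficients $\alpha$.*
- *(c) Since the start of epoch 0, $b$ has not increased.*
- *(d) From the start of epoch 0, the center satisfies $z\ge(1-2/D)b$.*

*Moreover, all Phase 2 queries before epoch 0 have $z>1/4$, and so $b_0>1/4$.*

*Proof.* We use induction. Assume that (a)–(c) hold up to the current iteration and that (d) holds at all earlier ones. Steps 1–4 prove (d) at the current center. Step 5 shows that a deletion preserves (a)–(c). Additions preserve them by construction.

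Call $F(I)=\sum_{i\in I}\sigma_i/s_i$ the *force* of a set $I$ of rows. Put $h_j=\sum_{i\in\text{block }j}s_i^{-2}$.

**Step 1: scores in the blocks.** Restrict the maximum in (1) to directions with $u=0$ and $z=0$. This gives numbers $\sigma_i'\le\sigma_i$, which are the scores of the rows restricted to that subspace. They sum to its dimension $m-p-1$. So the *excesses* $\varepsilon_i=\sigma_i-\sigma_i'$ are nonnegative and sum to $p+1$.

On the subspace, the coordinates $y_j$ decouple from each other and from $x$. Hence $\sigma_i'=1/(s_i^2h_j)$ in block $j$. For floors and caps of $u$, we have $\sigma_i'=0$.

Suppose $u_l$ is not busy and carries $N_l$ ballast rows. By (b), each of these has slack at least $R-2$ and satisfies $\alpha u_l/s\le\nu$. Apply (1) in the direction of $u_l$. It shows that
$$\text{the floor and caps of }u_l\text{ have total score at least }1-N_l\nu^2.\tag{7}$$
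At least $p-1$ coordinates are not busy, and $\sum N_l\nu^2\le1$. Writing $E_j$ for the total excess of block $j$, we obtain
$$\sigma_i=\frac1{s_i^2h_j}+\varepsilon_i\ \text{ in block }j,\qquad\sum_jE_j\le3.\tag{8}$$
In particular, each block has total score at most $4$.

**Step 2: ballast.** Equation (2) in the coordinate $u_l$ reads
$$\sigma_{\rm floor}=\sum_{\rm caps}\sigma_i\frac{u_l}{s_i}+\sum_{{\rm ballast\ on\ }u_l}\sigma_i\frac{\alpha_iu_l}{s_i}.\tag{9}$$
For the busy coordinate, the last sum is therefore at most $1$. All other ballast rows have $\alpha_iu_l/s_i\le1$. Every ballast row satisfies $s_i+\alpha_iu_l\ge R-1$. Multiply this by $\sigma_i/s_i$ and sum over a block to get
$$F(\text{ballast of block }j)\le\frac{4+1+4}{R-1}\le\frac{10}R.\tag{10}$$

In Phase 2, each block has $N$ ballast rows of each sign, with slacks in $[R-2,R+1]$. Hence $h_j\ge2N/(R+1)^2\ge n$. By (8), their net contribution to coordinate $y_j$ of (2) has absolute value at most
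$$\frac{N\big((R-2)^{-3}-(R+1)^{-3}\big)}{h_j}+E_j\le\frac Cn+E_j.\tag{11}$$

**Step 3: probes.** By (d) at its creation, a probe of epoch $e$ has level at least $M(1-2/D)\ge M-1/4$. In epoch $e+k$ we have $z\le(1-5/M)^kb_e$. The slack of the probe therefore satisfies
$$s\ge-\varsigma y_j-\tfrac14\quad(k=0),\qquad s\ge\tfrac12\min\{5k,M\}-\tfrac54\ge\min\{k,M/4\}\quad(k\ge1).$$

Call a side or probe *tight* if its slack is below $1/4$, and *loose* otherwise. In a block, only the two sides and the probe of the current epoch can be tight. A tight probe requires $\varsigma y_j>-1/2$, while the opposite side is tight only if $\varsigma y_j<-3/4$. The two sides cannot both be tight.

So a block has at most two tight rows, and their $y_j$-coefficients have the same sign. By (2),
$$F(\text{tight})\le F(\text{loose})+|\text{net contribution of the ballast}|.\tag{12}$$

A block receives one probe per epoch. Its loose rows with $s<M/4$ thus satisfy
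$$\sum s^{-2}\le50,\qquad\sum s^{-3}\le200.\tag{13}$$
In Phase 2, (8) and (13) give $F(\text{loose})\le200/n+4/M+4E_j$. Combine this with (11) and (12), and sum over the $n\le M$ blocks:
$$F(\text{all probes})\le\sum_j\Big(\frac Cn+\frac8M+9E_j\Big)\le C_1.$$
The absolute constant $C_1$ does not depend on $\kappa$. Fix $\kappa=\min\{1/8,1/(4C_1)\}$.

**Step 4: walls.** Suppose $z\le1/2$, which always holds during the epochs. Take the inner product of (2) with the direction $(0,0,x)$:
$$\sum_{x\text{-floors}}\sigma_i\le\sum_{\rm ceilings}\sigma_i\frac{x_i}{1-x_i}+zF(\text{walls})+MF(\text{probes}).$$
A ceiling has score at most $x_i^2/(1-x_i)^2$. So both the total score of the ceilings and the first sum on the right are at most $1$.

The normals of all rows other than $x$-floors and ceilings span at most $n+p+1$ dimensions. Hence the left side is at least $D-2$. Step 3 now gives
$$zF(\text{walls})\ge D-3-D/4\ge D/2.\tag{14}$$
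The walls have total score at most $1$, so $b-z\le2z/D$. This proves (d). It also shows that $z>1/4$ while no wall has level at most $1/2$.

**Step 5: deletions.** Let $\zeta>0$. Rows are added only when all scores are at least $\zeta$, so each block has at most $5/\zeta$ rows. By (8) and Hölder's inequality, any set $I$ in block $j$ satisfies
$$\sum_{i\in I}s_i^{-2}\le|I|^{1/3}\big(h_jF(I)\big)^{2/3}.$$
Apply this to the ballast, using (10). Apply it also to the tight rows, whose force is at most $16+10/R$ by (10) and (12). For loose rows, use (13) and the bound on the number of rows. This gives
$$h_j\le CR^{2/3}h_j^{2/3}+50+\frac{80}{\zeta M^2}.$$
By (6), for small $c_0$ and large $R_0$,
$$h_j\le C\Big(R^2+\frac1{\zeta M^2}\Big)\le\frac1{4\zeta R^2}.\tag{15}$$
Sides and ballast rows have slack at most $2R$. By (8), their scores are at least $\zeta$, which preserves (a).

Among rows with the same normal, a higher level means a smaller score. So (b) can fail only if the deleted row is the only cap of its coordinate. Likewise, (c) can fail only if the deleted row is the only wall.

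Suppose the only cap of a non-busy $u_l$ has score below $1/10$. By (7), the floor has score above $0.8$, so the slack of the cap exceeds $u_l$. Then (9) gives $\sigma_{\rm floor}\le0.1+4n\nu<0.8$, a contradiction.

Suppose the only wall has score below $\zeta$ during an epoch. Put $w=z/(b-z)$. By (14), $w>D/(2\zeta)$. For $h=(0,0,x)$, (15) gives
$$h^\top Hh\le D+1+w^2+M^2\sum_jh_j\le2D+w^2+\frac{D^2}{4\zeta}\le3w^2.$$
By (1), the wall has score at least $1/3$, a contradiction. ∎

### C.3 Validity of the answers

Let $r\le(2m)^{-10}$, and put
$$K=[-1,1]^n\times[0,2r]^{p+D},\qquad T=\Big\lfloor\frac{nM}{14}\log\frac1{32rm}\Big\rfloor.$$
In the original coordinates, $K$ contains a ball of radius $r$. Also $cnm\log(1/r)\le T\le m^2\log(1/r)$. We check that all answers in the first $T$ iterations are valid for $K$.

*Phase 2.* By (d), a new wall has level at least $(1-2/D)b$. Hence $b_{e+1}\ge(1-7/M)b_e$, and queries in epoch $e$ have $z\ge(1-7/M)b_e$. Each completed epoch contains at least $n$ queries. So every Phase 2 query among the first $T$ iterations has
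$$z\ge\tfrac18\exp\big(-14T/(nM)\big)\ge4rm.$$
On $K$ we have $z\le2rm$, so the wall answers are valid. Since $b_e\ge4rm$, a probe form is at most $1+M/2$ on $K$. At its query it is at least $M-1/4$, so the probes are valid too.

*Phase 1.* An answer in (i) has value at least $2$ at the query, so it is valid if $2r\alpha<1$. An answer in (ii) is valid if $u_l>2r$ at the query.

First let $p=2nN$. An unused coordinate equals $1/2$ at the center. So $\alpha\le2(R+1)\le m$, and (i) is valid.

During (ii), there are at most $k=T+1$ caps of $u_l$, all with levels above $\nu/\alpha$. Suppose $u_l<\nu/(5k\alpha)$. Then each cap has $u_l/s\le1/(4k)$, and the single ballast row on $u_l$ has $\alpha u_l/s\le\nu$. Now (1) gives $\sigma_{\rm floor}>1/2$, while (9) gives $\sigma_{\rm floor}\le1/4+\nu$. This is impossible, so
$$u_l\ge\frac{\nu}{5k\alpha}\ge\frac1{10m^4\log(1/r)}>2r.$$

Next let $p=1$. Throughout one execution of (ii), the polytope contains a fixed box with nonempty interior. By Theorem 4.2, that execution ends. So Phase 1 is finite. It does not depend on $r$, and all its answers are therefore valid once $r$ is small enough.

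In both cases $T(r)\ge cnm\log(1/r)$.

It remains to choose $R$. Take the largest integer satisfying the last three conditions of (6), with $R=0$ if there is none. Then
$$(R+1)^2\ge c\min\{\zeta^{-1/2},m^{1/3}\}\quad(p=2nN),\qquad(R+1)^2\ge c\min\{\zeta^{-1/2},m\}\quad(p=1).$$
If the first condition of (6) holds, the construction and Lemma A.5 together prove the theorem. If it fails, then $(R+1)^2\le C(1+1/\theta)$, and Lemma A.5 suffices alone. ∎

## D Proof of Theorem 4.6

Use coordinates $(u,y)\in[0,1]^2$, and let $N\ge4$. At query $i\le N$, answer $u-\alpha_iy$, where $\alpha_i$ is the current ratio $u/y$. This adds the row $\alpha_iy-u$, and $\alpha_1=1$. Answer $y$ at all later queries.

**The slopes decrease geometrically.** At a center with $k\ge1$ slanted rows, put $w_i=u/(\alpha_iy-u)$ and $w_0=u/(1-u)$. Equation (2) in the coordinate $u$ gives $\sum\sigma_iw_i\le1$. Equation (1) gives $\sigma_i\ge w_i^2/(1+\sum_l w_l^2)$. Hence
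$$\sum_{i=0}^kw_i^3\le1+\sum_{i=0}^kw_i^2.$$
Assume inductively that $\alpha_i\ge1.5\,\alpha_{i+1}$ for $i<k$. Then $w_{k-j}\le1/(1.5^j-1)$ for $1\le j<k$. Since $w^2-w^3\le\min\{4/27,w^2\}$ for $w\ge0$,
$$w_k^3-w_k^2\le1+\tfrac8{27}+\sum_{j\ge2}(1.5^j-1)^{-2}<4.$$
So $w_k<2$, which means $\alpha_k>1.5\,u/y$ and continues the induction. Thus $\sum_{i\ge1}w_i^2\le9$ at every center, including those after query $N$.

**The slanted rows act as $N$ copies of $y\ge0$.** After query $N$, any direction $h=(qu,py)$ satisfies
$$h^\top Hh\ge p^2+q^2+\sum_{i=1}^N\big(p+w_i(p-q)\big)^2\ge\tfrac12Np^2-9(p-q)^2.$$
Since $(p-q)^2\le2h^\top Hh$, it follows that $\|\nabla y\|_{H^{-1}}^2\le38y^2/N$.

**Later progress is slow.** The inner product of (2) with the center gives $\sum\sigma_is_i(0)/s_i=2$. Rows through the origin contribute nothing. The row $1-u$ contributes at most $1$, because $u\le\alpha_N\le1/3$ and its score is at most $u^2/(1-u)^2$. So the rows $b-y$ satisfy
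$$\frac N{38}\le\sum\frac{y^2b}{(b-y)^3}\le\sum\frac1{\log^3(b/y)}.$$

Let $b_0=1$, and let $b_t$ be the value of $y$ at query $N+t$. We claim that $b_t\ge\exp(-4tN^{-1/3})$. At a first violation, $\log(b_i/b_t)>4(t-i)N^{-1/3}$ for all $i<t$. The last sum would then be below $1.21N/64<N/38$, which is impossible.

**A large ball survives.** Lemma A.4 and $\mathcal V^*\ge-\log(uy)$ give $\alpha_N\ge e^{-3N}/8$. After $N+t$ queries, the polytope is the triangle $\{0\le u\le\alpha_Ny,\ y\le b_t\}$. Its interior contains a closed ball of radius $\alpha_Nb_t/5$. All cuts are central, so all answers are valid for this ball.

With $\ell=\log(1/r)$, take $N=\lfloor\ell/6\rfloor$ and $t=\lfloor N^{1/3}\ell/10\rfloor$. The radius is then at least $e^{-0.9\ell}/40$, which exceeds $r$ for large $\ell$. Hence $T(r)\ge t\ge c\,\ell^{4/3}$. ∎
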